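# Exact Existence Conditions for Interval Reduced-Order Observers of Uncertain Switched Positive Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Switched positive linear systems with interval matrices, arbitrary switching, and $p$ measured coordinates out of $n$ are considered. A necessary and sufficient condition is found for the existence, for every initial box, of an interval estimator whose width vanishes along vanishing trajectories. It involves only the dynamics that the zero patterns of the lower matrices can hide from the output. When it holds, linear positive lower and upper observers of order $n-p$ are constructed explicitly. When it fails, no causal estimator has the required property. The supremum of the achievable decay rates is determined in continuous and discrete time. In continuous time, if this supremum is finite, a gain $\exp(O(\varepsilon^{-1}\ln\varepsilon^{-1}))$ suffices to come within $\varepsilon$ of it, and a four-dimensional system forces this order on every estimator.

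## 1. INTRODUCTION

Positive systems describe quantities, such as populations and concentrations, that cannot become negative [2]. Their switched versions model changes of treatment or operating regime [3]. Positive observers for known, non-switched plants are studied in [4, 5], and recently in [6]. When parameters are uncertain, one seeks guaranteed lower and upper estimates instead [7, 8].

For plants with known matrices and additive disturbances, Briat and Khammash give nonconservative design conditions within a fixed observer class [9] and designs for switched systems [10]. Dinh and Tran construct interval observers under observability assumptions [11]. Parametric uncertainty adds a difficulty: the perturbation is proportional to the state being estimated.

The closest work is that of Otsuka, Kakehi and Ignaciuk [1]. For uncertain switched positive systems, they obtain observers of order $n-p$ whose width is bounded along bounded trajectories. They require one nonnegative gain to satisfy four sufficient conditions. Two questions remain:

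(i) Which systems admit an interval estimator, and does restriction to linear positive observers of order $n-p$ exclude any of them?

(ii) How fast can the initial uncertainty be forgotten, and at what cost in gain?

This paper answers (i) for estimators that exist for every initial box and whose width vanishes along vanishing trajectories. The restriction excludes no system. The criterion follows from just one of the four conditions of [1] and is strictly weaker than that condition. For (ii), the optimal rate is found in both time domains, and the worst-case order of the logarithm of the gain in continuous time. Minimal interval width is not claimed.

Several ideas are borrowed. Scalar estimators of the state norm come from the theory of output-to-state stability [12, 13]; see [14] for switched systems. Detectability is studied for positive systems in [15], and through zero-output trajectories of switched systems in [16]. Traps are classical in compartmental analysis [17]. The contribution here is the exact criterion under interval uncertainty and switching, with explicit constants and matching lower bounds on rate and gain.

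Sections 2 and 3 treat continuous and discrete time. Section 4 contains examples, and Section 5 concludes. The notation is as follows:

- Inequalities are entrywise, and $\|\cdot\|$ is the 1-norm or its induced matrix norm.
- $\mathbf 1$ is the all-ones vector, and $e_j$ is a coordinate vector.
- $m=n-p\ge1$, $P=\{1,\dots,p\}$ and $U=\{p+1,\dots,n\}$. Vectors in $\mathbf R^m$ are indexed by $U$.
- $X[S,S']$ is the submatrix with rows $S$ and columns $S'$, and $X[S]=X[S,S]$.
- $X^+$ is the entrywise positive part of $X$.
- A matrix is Metzler if its off-diagonal entries are nonnegative. $X^\sharp$ is $X$ with its negative off-diagonal entries replaced by zero.

## 2. CONTINUOUS-TIME INTERVAL REDUCED-ORDER POSITIVE OBSERVERS

Consider

$$\dot x=A_{\sigma(t)}x,\qquad x(0)=x_0,\qquad y=Cx,\qquad C=[I_p\ \ 0].\tag{1}$$

The known signal $\sigma$ takes values in $\{1,\dots,N\}$ and switches finitely often on bounded intervals. Write $x=(y,z)$, and partition matrices accordingly into blocks $A^{11},A^{12},A^{21},A^{22}$.

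**Assumption 1:** Known bounds satisfy $0\le\underline x_0\le x_0\le\overline x_0$ and $\underline A_i\le A_i\le\overline A_i$, and each $\underline A_i$ is Metzler.

The unknown matrices $A_i$ are constant. The constructions of this section also allow *time-varying parameters*, meaning $\dot x=A(t)x$ with $A$ measurable and $\underline A_{\sigma(t)}\le A(t)\le\overline A_{\sigma(t)}$.

For a nonempty finite family $\mathcal F$ of square matrices, let $\Phi_\sigma(t)$ be the transition matrix under switching within $\mathcal F$. Its exponent $\chi(\mathcal F)$ is the infimum of those $\gamma$ for which $\sup_{\sigma,t}e^{-\gamma t}\|\Phi_\sigma(t)\|<\infty$. The family is *stable* if $\chi(\mathcal F)<0$.

**Definition 1:** An *interval estimator* is any rule that uses the known bounds and the histories of $y$ and $\sigma$ to produce $\hat x^\ell(t)\le x(t)\le\hat x^u(t)$ for all admissible trajectories. Its width is $\xi=\hat x^u-\hat x^\ell$. It is a *reduced-order positive observer* if

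$$\dot\omega^*=H^*_\sigma\omega^*+G^*_\sigma y,\qquad \hat x^*=(y,\ \omega^*+L^*y),\qquad *\in\{\ell,u\},\tag{2}$$

where $\omega^*\in\mathbf R^m$, each family $\{H_i^*\}$ is Metzler and stable, and $G_i^*,L^*,\omega^*(0)\ge0$.

Performance is measured by the rate $\alpha>0$ and the gain $g$ in

$$\|\xi(t)\|\le c\,e^{-\alpha t}\|\overline x_0\|+g\int_0^te^{-\alpha(t-s)}\|y(s)\|\,ds,\tag{3}$$

required along all admissible trajectories. Under (3), a bounded output gives a bounded width.

**Definition 2:** The graph of mode $i$ has an arc $j\to k$, $j\ne k$, when $(\underline A_i)_{kj}>0$. A nonempty set $S\subseteq U$ is a *trap* of mode $i$ if no arc leaves it. Let $\mathcal I(S)$ be the set of modes for which $S$ is a trap, and put

$$\mathcal F_S=\{\overline A_i[S]:i\in\mathcal I(S)\},\qquad \beta=\max_{S:\ \mathcal I(S)\ne\emptyset}\chi(\mathcal F_S).$$

If there are no traps, $\beta=-\infty$.

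We use freely that a bounded measurable Metzler matrix generates a nonnegative transition matrix, so differential inequalities can be compared. Two further known facts are needed.

**Lemma 1:** Let $\mathcal F$ be a nonempty finite family of $q\times q$ matrices with exponent $\chi$.

(a) Some $\sigma$ satisfies $\limsup_{t\to\infty}e^{-\chi t}\|\Phi_\sigma(t)\|>0$.

(b) For some $c$, $\|\Phi_\sigma(t)\|\le c(1+t)^{q-1}e^{\chi t}$ for all $\sigma$ and $t$.

Part (a) is the equivalence between attractivity for every switching signal and uniform exponential stability [18, Theorem 2.4], applied to $\mathcal F-\chi I$. Part (b) is the polynomial bound on marginal instability [19].

For a real $\gamma>\beta$, choose:

- $M\ge1$ such that $\|\Phi_\sigma(t)\|\le Me^{\gamma t}$ for every nonempty family $\mathcal F_S$;
- $d$ such that $\underline A_i+dI\ge I$ for all $i$ and $\mu:=\gamma+d\ge1$;
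- $a\in(0,1]$ not exceeding any positive off-diagonal entry of any $\underline A_i$.

Set

$$b=\max_i\|\overline A_i+dI\|,\quad \tau=\ln\frac{nbM}{a},\quad K_0=5bMe^{b\tau},\quad K=nK_0^{m+1}.$$

The key estimate bounds the state by an earlier state and a single output sample.

**Lemma 2:** Under Assumption 1, with possibly time-varying parameters, $w(t)=e^{dt}x(t)$ satisfies

$$\|w(t_1)\|\le Ke^{\mu(t_1-t_0)}\big(\|w(t_0)\|+\|Cw(t_1)\|\big),\qquad 0\le t_0\le t_1.$$

**Proof:** We have $\dot w=B(t)w$, with $B(t)\ge I$ and $\|B(t)\|\le b$. Hence

$$w(s')\ge e^{s'-s}w(s)\ge0\qquad(s'\ge s).\tag{4}$$

Fix $\theta>\|Cw(t_1)\|$, and define

$$S(s)=\{j:w_j(s)\ge\theta\},\qquad W(s)=\|w(s)\|+n\theta.$$

By (4), the sets $S(s)$ are nondecreasing on $[t_0,t_1]$ and contained in $U$. Thus $[t_0,t_1)$ splits into at most $m+1$ intervals $[u,v)$, on each of which $S(s)$ equals a fixed set $S$. We show that on each,

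$$W(v)\le K_0e^{\mu(v-u)}W(u).\tag{5}$$

If $S=\emptyset$, then $W(v)\le2n\theta\le2W(u)$. If $v\le u+\tau$, then $W(v)\le e^{b\tau}W(u)$. Both cases give (5).

Otherwise put $u'=u+\tau$ and

$$E=\{s\in[u',v):\sigma(s)\notin\mathcal I(S)\}.$$

At a time in $E$, the active mode has an arc $j\to k$ with $j\in S$ and $k\notin S$. By (4), $w_j\ge\theta e^\tau$ at that time. The nondecreasing function $\sum_{k\notin S}w_k$ therefore has derivative at least $a\theta e^\tau$ almost everywhere on $E$. It stays between $0$ and $n\theta$ on $[u,v]$, so

$$|E|\le\frac{n}{ae^\tau}=\frac1{bM}.\tag{6}$$

Let $D(s)=\overline A_{\sigma(s)}[S]+dI$ outside $E$, and $D(s)=0$ on $E$. Deleting the times in $E$ leaves a switching signal with values in $\mathcal I(S)$. Since $\mu\ge0$, the nonnegative transition matrix of $D$ has norm at most $Me^{\mu(s-s')}$ over any $[s',s]\subseteq[u',v]$. This also holds when $\mathcal I(S)$ is empty, because the transition matrix is then $I$.

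On $[u',v]$ we have $\dot w_S\le Dw_S+h$, where

$$h=1_E\,B[S]w_S+B[S,S^c]w_{S^c}\ge0,\qquad \|h\|\le b\,1_E\|w_S\|+bn\theta.$$

Put $\varphi(s)=e^{-\mu(s-u')}\|w_S(s)\|$. Variation of constants, with $b,\mu\ge1$, gives

$$\varphi(s)\le bM\,W(u')+bM\int_{u'}^s1_E(s')\varphi(s')\,ds'.$$

By Gronwall's inequality and (6), $\varphi(v)\le e\,bM\,W(u')$. Consequently,

$$W(v)\le\|w_S(v)\|+2n\theta\le5bM e^{\mu(v-u')}W(u').$$

As $W(u')\le e^{b\tau}W(u)$, this proves (5). Multiply (5) over the intervals and let $\theta\downarrow\|Cw(t_1)\|$. □

**Lemma 3:** Let $\beta<\gamma<-\alpha<0$, and put

$$T=\max\Big\{1,\frac{b+\ln K}{-\alpha-\gamma}\Big\},\qquad c_0=e^{bT},\qquad g_0=e^{(d-\alpha)T}.$$

Under the hypotheses of Lemma 2, $\|x(t)\|\le\eta(t)$ for all $t$, where

$$\dot\eta=-\alpha\eta+g_0\mathbf 1^{\mathrm T}y,\qquad \eta(0)=c_0\|\overline x_0\|.\tag{7}$$

**Proof:** Let $\nu=d-\alpha>\mu$, so that $e^bKe^{\mu T}\le e^{\nu T}$. For $t\ge T$ and $s\in[t-1,t]$, Lemma 2 on $[t-T,s]$ yields

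$$\|w(t)\|\le e^b\|w(s)\|\le e^{\nu T}\big(\|w(t-T)\|+\|Cw(s)\|\big).$$

Averaging over $s$ and enlarging the integral gives

$$\|w(t)\|\le e^{\nu T}\|w(t-T)\|+g_0\int_{t-T}^te^{\nu(t-s)}\|Cw(s)\|\,ds.$$

Iterate down to a time in $[0,T)$, where $\|w\|\le c_0\|x_0\|$. For every $t\ge0$, this gives

$$\|w(t)\|\le c_0e^{\nu t}\|x_0\|+g_0\int_0^te^{\nu(t-s)}\|Cw(s)\|\,ds.$$

Multiply by $e^{-dt}$ and use $\|y\|=\mathbf 1^{\mathrm T}y$. □

The observer below uses (7) in some coordinates and the transformation $z-Ly$ of [1] in the others.

**Definition 3:** Let $0<\alpha<-\beta$.

*Upper observer.* Partition $U$ into sets $J$ and $R$, and choose $L^u\ge0$ with zero rows in $J$. For $j\in J$, let $\omega^u_j$ obey (7). Take the rows in $R$ from

$$\begin{aligned}
H_i^u&=(\overline A_i^{22}-L^u\underline A_i^{12})^\sharp,\\
G_i^u&=(H_i^uL^u+\overline A_i^{21}-L^u\underline A_i^{11})^+,\\
\omega^u(0)&=(\overline z_0-L^u\underline y_0)^+.
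\end{aligned}$$

Require, for some vector $\lambda>0$, that

$$\lambda^{\mathrm T}H_i^u[R]<-\alpha\lambda^{\mathrm T}\qquad(i=1,\dots,N).\tag{8}$$

*Lower observer.* Choose $L^\ell\ge0$ and $\kappa\ge0$ such that

$$\begin{aligned}
H_i^\ell&=\underline A_i^{22}-L^\ell\overline A_i^{12}-\kappa I,\\
G_i^\ell&=H_i^\ell L^\ell+\underline A_i^{21}-L^\ell\overline A_i^{11},\\
\omega^\ell(0)&=\underline z_0-L^\ell\overline y_0
\end{aligned}$$

meet the sign and stability requirements of Definition 1.

These choices are always possible. Condition (8) is void for $R=\emptyset$, and $L^\ell=0$ works with large $\kappa$, for every initial box.

**Theorem 1:** For (1) under Assumption 1 and arbitrary switching, the following are equivalent:

(i) $\beta<0$.

(ii) For every initial box, some interval estimator satisfies $\xi(t)\to0$ whenever $x(t)\to0$.

(iii) For every initial box, some reduced-order positive observer satisfies (3) for some $\alpha>0$, $c$ and $g$.

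If $\beta<0$, each design in Definition 3 is such an observer for its prescribed $\alpha\in(0,-\beta)$. This holds even with time-varying parameters, and $c,g$ do not depend on the box.

For a box with $0=\underline x_0<\overline x_0$, no estimator satisfies (3) with $\alpha>-\beta$. If $\beta>0$, every estimator for such a box has unbounded width along a bounded trajectory.

**Proof:** In Claims 1 and 2, let $\beta<0$ and take a design from Definition 3.

*Claim 1:* $0\le\hat x^\ell\le x\le\hat x^u$.

*Proof of Claim 1:* For any $L$, the variable $\zeta=z-Ly$ satisfies

$$\dot\zeta=(A^{22}-LA^{12})z+(A^{21}-LA^{11})y.$$

Take $L=L^\ell$. Since $y,z\ge0$, we may bound the coefficients from below and then substitute $z=\zeta+L^\ell y$. This gives $\dot\zeta\ge H^\ell_\sigma\zeta+G^\ell_\sigma y$. Also $\zeta(0)\ge\omega^\ell(0)\ge0$, so $\zeta\ge\omega^\ell\ge0$.

For $L=L^u$, the same argument gives $\dot\zeta\le H^u_\sigma\zeta+G^u_\sigma y$ in the rows $R$. Put $f=\omega^u-\zeta$. For $j\in J$, Lemma 3 gives $f_j=\eta-z_j\ge0$. Hence

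$$\dot f_R\ge H^u_\sigma[R]f_R+H^u_\sigma[R,J]f_J\ge H^u_\sigma[R]f_R.$$

As $f_R(0)\ge0$, we obtain $f\ge0$.

*Claim 2:* The family $\{H^u_i\}$ is stable, and (3) holds.

*Proof of Claim 2:* The matrices are block triangular, with diagonal blocks $-\alpha I$ and $H_i^u[R]$. Thus (8) gives stability.

Let $V=\lambda^{\mathrm T}\omega^u_R$. From (8) and $\|y\|\le\eta$, there are $\alpha'>\alpha$ and $c_1$ with $\dot V\le-\alpha'V+c_1\eta$. Since $\eta(s)\le e^{\alpha(t-s)}\eta(t)$ for $s\le t$,

$$V(t)\le e^{-\alpha't}V(0)+\frac{c_1}{\alpha'-\alpha}\eta(t)\le c_2\eta(t).$$

The last step uses $V(0)\le\|\lambda\|\|\overline x_0\|$. Therefore

$$\|\xi\|\le\|\omega^u\|+\|L^u\|\|y\|\le c_3\eta,$$

which is (3). For $R=\emptyset$, one can take $c_3=m$.

*Claim 3:* If $\beta>-\infty$ and $0=\underline x_0<\overline x_0$, there is a switching signal for which every estimator has $\limsup_{t\to\infty} e^{-\beta t}\|\xi(t)\|>0$ along $x\equiv0$.

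*Proof of Claim 3:* Choose $S$ attaining $\beta$, and apply Lemma 1(a) to $\mathcal F_S$ to obtain $\sigma$. Let $A_i$ agree with $\overline A_i$ on $S\times S$ and with $\underline A_i$ elsewhere. These constant matrices are admissible, and $A_i[S^c,S]=0$ for $i\in\mathcal I(S)$.

Start from $\overline x_0$ on $S$ and zero elsewhere. The resulting trajectory $x'$ remains supported in $S$, so its output is zero. The estimator receives the same data for $x'$ and for the zero trajectory, and must enclose both. Hence

$$\|\xi(t)\|\ge\|x'(t)\|\ge\Big(\min_j\overline x_{0,j}\Big)\|\Phi_\sigma(t)\|.$$

Claims 1 and 2 give (i)⇒(iii), and (3) gives (iii)⇒(ii). Claim 3 gives (ii)⇒(i) and both impossibility statements. □

**Remark 1:** Condition (iii) of [1, Theorem 1] asks for $L\ge0$ and $\lambda>0$ with

$$\lambda^{\mathrm T}(\overline A_i^{22}-L\underline A_i^{12})<0\qquad(i=1,\dots,N).\tag{9}$$

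This condition alone implies $\beta<0$. Indeed, for $i\in\mathcal I(S)$ the columns of $\underline A_i^{12}$ in $S$ vanish. Dropping the nonnegative contributions of the rows outside $S$ gives $\lambda_S^{\mathrm T}\overline A_i[S]<0$.

Under all four conditions of [1], choose $J=\emptyset$, $L^u=L^\ell=L$, $\kappa=0$ and small $\alpha$. Definition 3 then returns the observer of [1] with its tightest permitted initial states, so no accuracy is lost where that result applies.

**Remark 2:** If one asks only for bounded width along bounded trajectories, both outcomes occur at $\beta=0$. Take $\dot y=0$, $\dot z=\theta y$. If $\theta=0$ is known, the initial box remains valid. If $\theta\in[0,1]$ is unknown, every estimator has unbounded width along a constant trajectory with $y>0$.

The design procedure is as follows.

**STEP 1.** For each nonempty set $\mathcal I$ of modes, find the set $S_{\mathcal I}$ of unmeasured vertices having no path to $P$ in the union of their graphs.

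**STEP 2.** Check stability of $\{\overline A_i[S_{\mathcal I}]:i\in\mathcal I\}$ whenever $S_{\mathcal I}\ne\emptyset$. The largest exponent of these families is $\beta$. This is because every trap $S$ lies in $S_{\mathcal I(S)}$, and taking principal submatrices of Metzler matrices cannot increase the exponent.

**STEP 3.** Choose $\alpha\in(0,-\beta)$ and $R$. As in [8], a diagonal scaling makes the gain condition linear. With $\Lambda=\operatorname{diag}\lambda$, find $\lambda>0$, $Y\ge0$ and Metzler $Q_i$ such that

$$Q_i\ge\Lambda\overline A_i[R]-Y\underline A_i[P,R],\qquad \mathbf 1^{\mathrm T}Q_i<-\alpha\lambda^{\mathrm T}.$$

The rows of $L^u$ in $R$ are $\Lambda^{-1}Y$. If the program is infeasible, shrink $R$.

**STEP 4.** Form (2) from Lemma 3 and Definition 3.

The constants in Lemma 3 are large. Near the optimal rate, their order of growth cannot be improved in general.

**Theorem 2:** Let Assumption 1 hold.

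(a) If $-\infty<\beta<0$, there is $c_*$ such that, for all small $\varepsilon>0$, a reduced-order positive observer satisfies (3) with $\alpha=-\beta-\varepsilon$ and

$$g\le\exp\big(c_*\varepsilon^{-1}\ln\varepsilon^{-1}\big).$$

(b) There is a system with $n=4$, $p=1$, $N=6$ and $\beta=-1$ having the following property. If $0=\underline x_0<\overline x_0$ and $0<\varepsilon\le e^{-4}$, every estimator satisfying (3) with $\alpha=1-\varepsilon$, for any $c$, has

$$g\ge\exp\big(\tfrac14\varepsilon^{-1}\ln\varepsilon^{-1}\big).$$

**Proof:** (a) Take $R=\emptyset$ and $\gamma=\beta+\varepsilon/2$. The constants $a,b,d$ can be chosen independently of $\varepsilon$. Lemma 1(b) permits $M=O(\varepsilon^{-(m-1)})$. Thus $\ln K=O(\ln\varepsilon^{-1})$ and $T=O(\varepsilon^{-1}\ln\varepsilon^{-1})$. Now use $g=mg_0$.

(b) We describe the system in the variables $(\tilde y,\tilde z)=e^tx$, so its actual matrices are those below minus $I$. Subscripts of $\tilde z$ are taken modulo 3. For $i=1,2,3$:

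- In mode $i$, $\dot{\tilde z}_{i+1}=\tilde z_i$ and $\dot{\tilde y}=-\tilde y+\theta_i\tilde z_{i-1}$, with $\theta_i\in[1,2]$. The other two coordinates are constant.
- In mode $i+3$, $\tilde z_{i+1}$ is constant. The other three coordinates decay at rate 1.

The traps of mode $i\le3$ are $\{z_{i+1}\}$ and $\{z_i,z_{i+1}\}$. These six sets are distinct, and modes 4–6 are diagonal. Every $\mathcal F_S$ is therefore simultaneously triangular, with largest diagonal entry $-1$ in the original variables. Hence $\beta=-1$.

Put $T=(2\varepsilon)^{-1}\ln\varepsilon^{-1}$. Then $T>100$ and $e^{2\varepsilon T}=1/\varepsilon\le T/2$. Apply the modes $1,4,2,5,3,6$ periodically, each for time $T$. Let all $\theta_i=2$. Start with $\tilde z_1=Z_0>0$ and all other coordinates zero, with $Z_0$ so small that twice this state lies in the box.

Stage $k$ is the interval $[2kT,2(k+1)T]$. If it uses modes $i$ and $i+3$, put $Z_k=\tilde z_i(2kT)$. We claim that at its start the other two unmeasured coordinates are at most $e^{-T}Z_k$, and $\tilde y\le2e^{-T}Z_k$.

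This holds for $k=0$. If it holds for $k$, the equations give

$$\tilde y\le2e^{-T}Z_k\ \text{ throughout stage }k,\qquad Z_{k+1}\ge TZ_k.\tag{10}$$

The second half of the stage multiplies every coordinate except $\tilde z_{i+1}$ by $e^{-T}$, which proves the claim for $k+1$.

The plant with all $\theta_i=1$ and twice the initial state has the same output and twice the unmeasured state. Thus $e^{2kT}\|\xi(2kT)\|\ge Z_k$. By (3) and (10),

$$\begin{aligned}
Z_k&\le c(T/2)^k\|\overline x_0\|+4gTe^{-T}\sum_{l<k}(T/2)^{k-l}Z_l\\
&\le\Big(\frac{c\,2^{-k}\|\overline x_0\|}{Z_0}+4gTe^{-T}\Big)Z_k.
\end{aligned}$$

Letting $k\to\infty$ gives $g\ge e^T/(4T)\ge e^{T/2}$. □

Without switching, the test reduces to a graph search and one matrix. Let $S_*$ consist of the unmeasured vertices with no path to $P$ in the graph of $\underline A$. STEP 2 gives the following.

**Corollary 1:** For $N=1$ under Assumption 1, statements (ii) and (iii) of Theorem 1 hold if and only if $S_*$ is empty or $\overline A[S_*]$ is Hurwitz. If $S_*\ne\emptyset$, then $\beta$ is the spectral abscissa of $\overline A[S_*]$.

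## 3. DISCRETE-TIME INTERVAL REDUCED-ORDER POSITIVE OBSERVERS

Now consider

$$x(k+1)=A_{\sigma(k)}x(k),\qquad y(k)=[I_p\ \ 0]x(k).\tag{11}$$

**Assumption 2:** The $A_i$ are constant, $0\le\underline A_i\le A_i\le\overline A_i$, and $0\le\underline x_0\le x_0\le\overline x_0$.

In Definition 1, replace $\dot\omega^*$ by $\omega^*(k+1)$. The families $\{H_i^*\}$ must now be nonnegative and exponentially stable under arbitrary switching in discrete time. The counterpart of (3), with $0<r<1$, is

$$\|\xi(k)\|\le c\,r^k\|\overline x_0\|+g\sum_{t<k}r^{k-1-t}\|y(t)\|.\tag{12}$$

A positive coordinate can now return to zero, so fixed traps no longer describe all trajectories with zero output.

**Definition 4:** A *pruned plant* $(V_1,\dots,V_N)$ is obtained from the $\overline A_i$ by setting to zero any selection of entries at which $\underline A_i$ vanishes. A *run* consists of a pruned plant, an initial vector $v(0)=e_j$ and a sequence of modes, with $v(t+1)=V_{i_t}v(t)$. A run of length $k$ is *unobserved* if $Cv(t)=0$ for all $t<k$. Let $h_k$ be the largest $\|v(k)\|$ over such runs, or zero if there are none. Set

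$$\rho=\inf_{k\ge1}h_k^{1/k}.$$

**Theorem 3:** For (11) under Assumption 2 and arbitrary switching, the following are equivalent:

(i) $\rho<1$, that is, $h_k<1$ for some $k$.

(ii) For every initial box, some interval estimator satisfies $\xi(k)\to0$ whenever $x(k)\to0$.

(iii) For every initial box, some reduced-order positive observer satisfies (12) for some $r\in(0,1)$, $c$ and $g$.

Every $r\in(\rho,1)$ can be prescribed in (iii). For a box with $0=\underline x_0<\overline x_0$, no estimator satisfies (12) with $r<\rho$. If $\rho>1$, every estimator for such a box has unbounded width along a bounded trajectory.

**Proof:** *Claim 1:* If $\rho<r<1$, there are $c_0,g_0\ge1$ such that $\|x(k)\|\le\eta(k)$, where

$$\eta(k+1)=r\eta(k)+g_0\mathbf 1^{\mathrm T}y(k),\qquad\eta(0)=c_0\|\overline x_0\|.\tag{13}$$

*Proof of Claim 1:* Choose $T$ with $h_T<r^T$, and let $b=\max\{1,\max_i\|\overline A_i\|\}$. Choose $\delta\in(0,1]$, not exceeding any positive entry of any $\underline A_i$, such that

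$$h_T+Tn\delta b^{T-1}\le r^T.$$

For an admissible plant, form $A_i^\delta$ by zeroing all entries of $A_i$ smaller than $\delta$. Zero the same entries of $\overline A_i$ to form $V_i$. Then $(V_i)$ is a pruned plant, $A_i^\delta\le V_i$, and these two matrices have the same zero pattern.

Fix a sequence of $T$ modes and an index $j$. Let $\Phi(t)$ and $\Phi^\delta(t)$ be the corresponding products of the $A_i$ and the $A_i^\delta$. Telescoping gives $\|\Phi(T)-\Phi^\delta(T)\|\le Tn\delta b^{T-1}$.

If the run of $(V_i)$ from $e_j$ is unobserved, it follows that $\|\Phi(T)e_j\|\le r^T$. Otherwise $C\Phi^\delta(t)e_j\ne0$ for some $t<T$. Every nonzero entry of $\Phi^\delta(t)$ is at least $\delta^t$, so $\|C\Phi(t)e_j\|\ge\delta^T$. Since $\|\Phi(T)e_j\|\le b^T$, both cases give

$$\|\Phi(T)e_j\|\le r^T+(b/\delta)^T\sum_{t<T}\|C\Phi(t)e_j\|.$$

The 1-norm is additive on the nonnegative orthant. Hence

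$$\|x(k+T)\|\le r^T\|x(k)\|+(b/\delta)^T\sum_{t<T}\|y(k+t)\|.$$

Iteration, with $\|x(k)\|\le b^k\|x_0\|$ for $k<T$, proves the claim with $c_0=(b/r)^T$ and $g_0=(b/(\delta r))^T$.

*Claim 2:* If $\rho<r<1$, some reduced-order positive observer satisfies (12).

*Proof of Claim 2:* Set $L^u=L^\ell=0$, and let each coordinate of $\omega^u$ obey (13). Choose $\kappa\in(0,1]$ with $\kappa\|\underline A_i^{22}\|<1$ for all $i$, and put

$$\omega^\ell(k+1)=\kappa\underline A^{22}_{\sigma(k)}\omega^\ell(k)+\underline A^{21}_{\sigma(k)}y(k),\qquad\omega^\ell(0)=\underline z_0.$$

Both systems are positive and stable. Induction gives $0\le\omega^\ell\le z$, and Claim 1 gives $z\le\omega^u$. Thus $\|\xi\|\le m\eta$.

*Claim 3:* If $\rho>0$, there is an infinite run with $Cv(k)=0$ and $\|v(k)\|\ge\rho^k$ for all $k$.

*Proof of Claim 3:* Consider an unobserved run of length $l$, and let $k\le l$. By nonnegativity, each coordinate in the support of $v(k)$ starts an unobserved run of length $l-k$. Therefore

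$$\|v(l)\|\le\|v(k)\|h_{l-k}.\tag{14}$$

Call an unobserved run *good* if $\|v(k)\|\ge\rho^k$ at all its times. Suppose no good run of length $k_0$ exists. There are finitely many runs of that length. So, for some $q<1$, every unobserved one has $\|v(k)\|\le q\rho^k$ at some $1\le k\le k_0$. By (14),

$$\rho^{-l}h_l\le q\max_{1\le k\le k_0}\rho^{-(l-k)}h_{l-k}\qquad(l\ge k_0).$$

Then $\rho^{-l}h_l\to0$, contradicting $h_l\ge\rho^l$. Good runs thus exist in every length. Their prefixes are good, so König's lemma gives an infinite one.

Pruned plants are admissible. If $0=\underline x_0<\overline x_0$, a small positive multiple of this run starts in the box and is indistinguishable from zero. Hence $\|\xi(k)\|\ge c'\rho^k$ along the zero trajectory, for some $c'>0$. This proves (ii)⇒(i) and the impossibility statements. Claim 2 gives (i)⇒(iii), and (12) gives (iii)⇒(ii). □

The stability condition of [1, Theorem 2] is $\lambda^{\mathrm T}(\overline A_i^{22}-L\underline A_i^{12})<\lambda^{\mathrm T}$ for all $i$, with $\lambda>0$. It implies $\rho<1$. Indeed, along an infinite run with zero output, $\underline A^{12}_{\sigma(k)}z(k)=0$, so $\lambda^{\mathrm T}z(k)$ decreases geometrically. Claim 3 then excludes $\rho\ge1$.

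**Corollary 2:** For $N=1$ under Assumption 2, $\rho$ is the spectral radius of $\overline A[S_*]$, or zero if $S_*$ is empty. Thus statements (ii) and (iii) of Theorem 3 hold exactly when $S_*$ is empty or $\overline A[S_*]$ is Schur.

**Proof:** Pruning the entries in $S_*^c\times S_*$ gives $h_k\ge\|\overline A[S_*]^k\|$, so $\rho$ is at least the stated radius. Conversely, suppose $\rho>0$. Every pruned matrix dominates $\underline A$, so the run in Claim 3 must remain supported in $S_*$. Hence $\rho^k\le\|\overline A[S_*]^k\|$ for all $k$. □

## 4. EXAMPLES

In both examples of [1], every $\underline A_i^{12}$ is strictly positive. Thus $\beta=-\infty$ and $\rho=0$, respectively, and observers exist however large the upper matrices are made. In the examples below, the stability conditions of [1] fail for every gain.

### 4.1. Continuous-Time Case

Let mode 1 be

$$\dot y=-4y+az_1,\qquad\dot z_1=-4z_1+a'z_2,\qquad\dot z_2=\theta z_2,$$

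with $a,a'\in[4,5]$ and $\theta\in[-1,1]$. Mode 2 interchanges $z_1$ and $z_2$.

The second column of $\overline A_1^{22}-L\underline A_1^{12}$ is $(5,1)^{\mathrm T}$ for every $L$. So (9) fails even with mode-dependent gains of arbitrary sign. Neither mode has a trap, however, and Theorem 1 provides observers with every rate.

For $\alpha=1$, a direct calculation gives much smaller constants than Lemma 3. Let

$$f_1=2z_1-z_2,\qquad f_2=2z_2-z_1,\qquad V=\max\{f_1,f_2\}-y.$$

In mode 1, $\dot f_2\le-f_2+3z_1$. Also $\dot f_1\le-f_1+4z_1$ whenever $z_1\ge z_2$, that is, whenever $f_1$ attains the maximum. Since $-\dot y\le4y-4z_1$, we get $\dot V\le-V+3y$ almost everywhere. By symmetry, this holds in mode 2 as well. As $z_j\le V+y$, a valid upper observer is

$$\dot\omega^u=-\omega^u+3y\mathbf 1,\qquad\omega^u(0)=2\|\overline z_0\|\mathbf 1,\qquad\hat z^u=\omega^u+y\mathbf 1.$$

The lower observer can use $L^\ell=0$ and $\kappa=1$.

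### 4.2. Discrete-Time Case

Let mode 1 be

$$y(k+1)=az_1(k),\qquad z_1(k+1)=a'z_2(k),\qquad z_2(k+1)=\theta z_2(k),$$

with $a,a'\in[1,2]$ and $\theta\in[\underline\theta,2]$, where $0\le\underline\theta\le1$. Mode 2 again interchanges $z_1$ and $z_2$. The second column of $\overline A_1^{22}-L\underline A_1^{12}-I$ is $(2,1)^{\mathrm T}$, so [1, Theorem 2] does not apply.

If $\underline\theta>0$, every run has a positive output by time 2. Hence $h_3=0$ and $\rho=0$, and every $r\in(0,1)$ is attainable.

If $\underline\theta=0$, take $\theta=0$ and $a'=2$ in both modes, and start with only $z_2$ positive. Alternating modes 1 and 2 doubles the state norm at each step while the output stays zero. Thus $\rho\ge2$, and for $0=\underline x_0<\overline x_0$ no estimator has bounded width along all bounded trajectories.

## 5. CONCLUDING REMARKS

Under interval uncertainty and arbitrary switching, the conditions $\beta<0$ and $\rho<1$ characterize the existence, for all initial boxes, of estimators whose width vanishes along vanishing trajectories. Linear positive observers of order $n-p$ then suffice, and they approach the best rate available to any causal estimator. In continuous time, the worst-case growth order of their logarithmic gain is also optimal.

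For $N>1$, the continuous-time test includes stability under arbitrary switching as the special case $\underline A_i^{12}=0$, and no efficient general algorithm is claimed. The explicit constants can be very conservative for a particular plant. Computing the least gain for a given plant and rate, and finding its sharp order in discrete time, are left open.
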